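# Channel Capacity and the Sample Complexity of Stable Infinite-Dimensional Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stable linear approximation framework of Wang (2026a), Q-learning updates a coefficient field on a latent space, and a positive kernel $\Phi$ reconstructs the Q-function. The known guarantees require a latent metric and grow with its covering numbers. We ask what determines the cost of learning the Q-function when no such geometry is assumed. The answer is the amount of information that $\Phi$ can transmit as a noisy channel. Let $H=(1-\gamma)^{-1}$, let $\mathsf C_A$ be the largest Shannon capacity from actions to latent coordinates at a fixed state, and let $\mathsf C_S$ be the capacity from an evaluation set $S$. Estimating the limiting Q-function on $S$ to accuracy $\varepsilon$ from one trajectory has minimax sample complexity of order
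$$t_{\rm mix}\,(H^3\mathsf C_A+H^2\mathsf C_S)/(c_\wedge\varepsilon^2),$$
up to a logarithm added to $\mathsf C_A$. Here $t_{\rm mix}$ is the mixing time and $c_\wedge$ is the coverage constant. Wang's two online recursions attain this bound with one more factor of $H$. For each individual channel, including channels of infinite capacity, we prove upper and lower bounds that match up to logarithms and depend only on the success probabilities of its best codes. In particular, the Q-function of Wang's frozen network is learned at a rate that depends neither on its width nor on how its neurons cluster.

## 1 Introduction

Q-learning with arbitrary linear features can diverge. Wang (2026a) avoids this by building the approximation from two positive operators. A reconstruction kernel $\Phi$ turns a coefficient field $\theta$ on a latent space $\mathbb L$ into a Q-function, and a compression kernel averages Bellman targets back onto $\mathbb L$. The resulting map is a contraction with fixed point $\theta^*$. When the compression kernel is Lipschitz for a latent metric, two stochastic approximation (SA) algorithms estimate $\theta^*$ at the rate $\widetilde O(\sqrt{\log\mathcal N/n})$, where $\mathcal N$ is a covering number of $\mathbb L$. For a frozen neural network, this suggests that learning is easier when the neurons form few clusters.

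The covering number appears because every coordinate of $\theta^*$ is controlled. A learner, however, acts on $q^*=\Phi\theta^*$, whose values are averages of coordinates. This leads to our question. *If the compression kernel has no regularity at all, which reconstruction kernels allow $q^*$ to be learned, and from how much data?* Averaging alone does not settle it. The Bellman maximum seeks out the action that puts the most weight on overestimated coordinates, and the resulting error is fed back into all coordinates.

We answer the question by reading $\Phi$ as a communication channel with input $(x,a)$ and output $\ell\sim\Phi((x,a),\cdot)$. Two restrictions of this channel matter. The *action channel* fixes $x$ and varies $a$. The *evaluation channel* varies $(x,a)$ over the set on which accuracy is required. Theorem 1 bounds the error by their Shannon capacities. Information in the action channel costs $H$ times more, because it is used at every Bellman backup. Theorems 2 and 3 determine the cost of each individual channel from its best codes. In particular, uniformly consistent learning is possible exactly when the probability of decoding one of $M$ messages tends to zero with $M$.

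Codes arise for a simple reason. Run the algorithm $M$ times independently. Each run overestimates a small random set of coordinates, and these sets are nearly disjoint. If in each run some action concentrates on that run's set, then those actions are codewords and the sets are their decoding regions. Conversely, a code gives $M$ places in which to hide a profitable action.

With finitely many actions, $\mathsf C_A\le\log|\mathbb A|$. Pointwise estimation and the guarantee for the greedy policy then need no latent geometry for any stable architecture. For the frozen network of Wang (2026a), the entire channel carries at most one bit.

### 1.1 Literature Review

**Stable approximation.** Positive averaging schemes go back to Gordon (1995) and Singh, Jaakkola and Jordan (1995). The framework and both online recursions studied here are due to Wang (2026a), which builds on Wang (2026b) and is the closest earlier work. Our batch estimator is the latent version of kernel-based reinforcement learning (Ormoneit and Sen, 2002).

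**Randomized dynamic programming.** Rust (1997) and Belomestny, Schoenmakers and Zorina (2024) solve Bellman equations on sampled states. We also close our recursion on the sampled states. Their bounds need Lipschitz transition densities and depend on the dimension or entropy of the underlying space. Sparse sampling (Kearns, Mansour and Ng, 2002) needs no geometry, but it uses a simulator and exponentially many samples in $H$.

**Tabular sample complexity.** The optimal horizon dependence is $H^3$ (Azar, Munos and Kappen, 2013), with sharp logarithms obtained by Zurek and Chen (2026). Plain Q-learning needs $H^4$ (Li et al., 2024). Our quadratic change of variables is a pathwise form of the total-variance argument in this literature.

**Information and selection bias.** Thrun and Schwartz (1993) identified maximization bias in Q-learning. Controlling selection by relative entropy is the idea behind PAC-Bayes bounds (McAllester, 1999) and the bounds of Russo and Zou (2020), and Lemma 4(a) is an instance of it. Eldowa et al. (2024) treat a finite policy set as a channel and bound regret by its capacity, with nearly matching lower bounds for selected families. Lemma 4(b) uses random coding in the style of Shannon (1948) and Barman and Fawzi (2018). To our knowledge, channel codes have not previously been used to characterize the estimation of a Bellman fixed point.

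## 2 Markov Decision Processes and Stable Architectures

Let $\mathbb X$, $\mathbb A$ and $\mathbb L$ be standard Borel spaces, and put $\mathbb Z=\mathbb X\times\mathbb A$. Fix $\gamma\in(0,1)$ and $H=(1-\gamma)^{-1}$. The learner observes the transitions
$$O_k=(Z_k,R_{k+1},X_{k+1}),\qquad Z_k=(X_k,A_k),\qquad 0\le k<n.$$
Given the past, $A_k\sim\pi_b(\cdot|X_k)$, and the law of $(R_{k+1},X_{k+1})$ depends only on $Z_k$. Rewards lie in $[-1,1]$, and the initial law is arbitrary. We write $\|\cdot\|$ for the sup norm and $C$ for universal constants.

**Assumption 1 (Uniform ergodicity).** The chain $(Z_k)$ has kernel $P_b$ and invariant law $\mu_b$, and
$$t_{\rm mix}:=\min\{t\ge1:\sup_z\|P_b^t(z,\cdot)-\mu_b\|_1\le1/2\}<\infty,$$
where $\|\cdot\|_1$ is the total mass of the variation measure.

**Assumption 2 (Stable architecture).** $\Phi$ is a sub-Markov kernel from $\mathbb Z$ to $\mathbb L$. The function $\kappa:\mathbb L\times\mathbb Z\to[0,1]$ is measurable, and $c(\ell):=\int\kappa(\ell,z)\mu_b(dz)\ge c_\wedge>0$ for every $\ell$.

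This drops the compactness, continuity and Lipschitz conditions of Wang (2026a). For a bounded measurable field $\theta$, write
$$\Phi\theta(z)=\int\theta(\ell)\Phi(z,d\ell),\qquad V_\theta(x)=\sup_a\Phi\theta(x,a).$$
For measurability, suprema over actions run over a fixed countable subset of $\mathbb A$, and evaluation sets $S\subseteq\mathbb Z$ are countable. When $\Phi\theta$ is continuous, dense subsets give the full suprema.

Let $\mu$ be the stationary law of a transition $(Z,R,X')$, and let $\Theta$ be the set of measurable fields with $\|\theta\|\le H$. The map
$$\mathcal G\theta(\ell)=c(\ell)^{-1}\,\mathbb E_\mu\big[\kappa(\ell,Z)(R+\gamma V_\theta(X'))\big]$$
is a $\gamma$-contraction of $\Theta$. Denote its fixed point by $\theta^*$, and set $q^*=\Phi\theta^*$ and $V^*=V_{\theta^*}$. Our statistical target is $q^*$. Its distance from the optimal Q-function $Q^*$ is a separate approximation error (Wang, 2026a, Proposition 3.1).

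### 2.1 Three Estimators

Write $\kappa_k(\ell)=\kappa(\ell,Z_k)$. Wang's recursions take the form
$$\theta_{k+1}=(1-\beta_k)\theta_k+\beta_k\big(R_{k+1}+\gamma V_{\theta_k}(X_{k+1})\big),\qquad \beta_k=\frac{g_k\kappa_k}{k+1+n_0}.\tag{2.1}$$
The *unnormalized* recursion has $g_k=\alpha$, and we define its gain as $g=\alpha$. The *normalized* recursion has $g_k=\alpha/\tilde c_k$ with $\tilde c_k=c_\wedge\vee\frac1{k+1}\sum_{i\le k}\kappa_i$, and its gain is $g=\alpha/c_\wedge$.

**Assumption 3 (Initialization and step sizes).** In (2.1), $\theta_0\in\Theta$ and $n_0\ge g\ge16H/c_\wedge$.

Apart from the numerical constant, this is Wang's step size condition. It gives $\beta_k\in[0,1]$ and hence $\theta_k\in\Theta$.

The *batch* estimator is the solution $\theta_n\in\Theta$ of
$$\theta_n=\frac{\sum_{k<n}\kappa_k\,(R_{k+1}+\gamma V_{\theta_n}(X_{k+1}))}{\sum_{k<n}\kappa_k},\qquad 0/0:=0.\tag{2.2}$$
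It exists and is unique by contraction. For this estimator we set $g=1/c_\wedge$ and $n_0=0$. In all three cases, $q_n=\Phi\theta_n$.

## 3 The Reconstruction Kernel as a Channel

A *channel* is a sub-Markov kernel $W$ from a countable input set to $\mathbb L$. It is *constant* if all its rows are equal. In relative entropies, missing mass is placed on an extra symbol $\partial$, at which all fields vanish.

**Definition 1 (Capacity).** $\mathsf C(W)=\inf_\nu\sup_i\mathrm{KL}(W(i,\cdot)\,\|\,\nu)$, where $\nu$ ranges over probability measures on $\mathbb L\cup\{\partial\}$.

This is the Shannon capacity in nats (Kemperman, 1974). Let $\Phi_x$ be the channel $a\mapsto\Phi((x,a),\cdot)$, and let $\Phi_S$ be the restriction of $\Phi$ to inputs in $S$. Put
$$\mathsf C_A=\sup_x\mathsf C(\Phi_x),\qquad \mathsf C_S=\mathsf C(\Phi_S).$$
Taking $\nu$ to be the average row gives $\mathsf C_A\le\log|\mathbb A|$ and $\mathsf C_S\le\log|S|$.

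**Definition 2 (Coding complexity).** The best success probability with $M$ messages is
$$\mathsf p_W(M)=\sup\frac1M\sum_{m=1}^MW(i_m,D_m),$$
over inputs $i_1,\dots,i_M$, not necessarily distinct, and disjoint measurable sets $D_m\subseteq\mathbb L$. For $h\ge1$ and $\epsilon\in(0,1/2]$, define
$$\Gamma_h(W,\epsilon)=\sup\big\{\min(u,u^2)\log(2M):\ M\ge1,\ u=h\,\mathsf p_W(M)\ge\epsilon\big\},$$
with $\sup\emptyset=0$.

Fano's inequality states that $\mathsf p_W(M)\log M\le\mathsf C(W)+\log2$. Hence
$$\Gamma_h(W,\epsilon)\le h\,(\mathsf C(W)+2\log2).\tag{3.1}$$
This is sharp for product kernels. Let $W=W_0^{\otimes d}$, where $W_0$ is a Markov kernel between finite sets with positive capacity. Then $\mathsf C(W)=d\,\mathsf C(W_0)$, and Shannon's coding theorem gives $\mathsf p_W(\lfloor e^{dR}\rfloor)\to1$ for $0<R<\mathsf C(W_0)$. Thus, uniformly in $h$ and $\epsilon$,
$$\Gamma_h(W,\epsilon)=(1+o(1))\,h\,\mathsf C(W)\qquad(d\to\infty).\tag{3.2}$$

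## 4 Convergence Rates without Latent Geometry

In this section, Assumptions 1–3 hold and $q_n$ is any of the three estimators. We fix $n\ge1$, $\delta\in(0,1)$ and $S$, and write $\mathcal L=\log(2n/\delta)$.

**Theorem 1 (Capacity bound).** With probability at least $1-\delta$,
$$\sup_{z\in S}|q_n(z)-q^*(z)|\le CH\sqrt{\frac{g\,t_{\rm mix}\,[H(\mathsf C_A+\mathcal L)+\mathsf C_S]}{n}}+\frac{12Hn_0}{n}.\tag{4.1}$$

For the batch estimator this is the sample complexity stated in the abstract. For the recursions with $g=n_0=16H/c_\wedge$, it is $O(H)$ times larger. None of the estimators needs to know the capacities.

**Corollary 1.1 (Greedy policies and coefficient fields).** Each statement below holds with probability at least $1-\delta$.

(i) Let $\mathbb A$ be finite and fix $x_0$. The discounted value of a greedy policy for $q_n$, started at $x_0$ in the true MDP, is within
$$2H\|Q^*-q^*\|+CH^2\Big(\sqrt{g\,t_{\rm mix}H\log(2n|\mathbb A|/\delta)/n}+n_0/n\Big)$$
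of the optimal value.

(ii) Suppose each $\kappa(\cdot,z)$ is $L_\kappa$-Lipschitz for a metric on $\mathbb L$. Let $\mathsf N$ be the logarithm of the covering number at radius $c_\wedge/(nL_\kappa)$. Then $\|\theta_n-\theta^*\|$ satisfies the bound (4.1), with $\mathsf C_S$ replaced by $\mathsf N$ and $\mathsf C_A$ by $\min(\mathsf C_A,\mathsf N)$.

The proof is in Appendix B.2.

*Remark 1.* Part (ii) allows a direct comparison in the setting of Wang (2026a). The factors multiplying $\sqrt{\mathsf N/n}$ in that paper's two theorems are at least of order $t_{\rm mix}H^{5/2}c_\wedge^{-3/2}$ and $t_{\rm mix}H^{5/2}c_\wedge^{-1}$. Here the factor is $t_{\rm mix}^{1/2}H^2c_\wedge^{-1/2}$ for both recursions, at the price of an additive $\log n$ in place of $\log\log n$.

Capacity can be too pessimistic, since it may be infinite for a channel that permits learning. The next bound applies to all channels, and Section 6 shows that it is nearly sharp for each of them. From here on, $\epsilon$ denotes accuracy relative to $H$.

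**Theorem 2 (Coding bound).** Let $\epsilon\in(0,1/2]$, and suppose that
$$n\ge\frac{128\,g\,t_{\rm mix}}{\epsilon^2}\Big[\sup_x\Gamma_H(\Phi_x,\epsilon)+\Gamma_1(\Phi_S,\epsilon)+H\mathcal L\Big].\tag{4.2}$$
Then, with probability at least $1-\delta$,
$$\sup_{z\in S}|q_n(z)-q^*(z)|\le CH\epsilon\log(H/\epsilon)+12Hn_0/n.$$

## 5 Proof of Theorems 1 and 2

The argument has four parts.

1. Summarize the sampling error at each coordinate by one variable with an exponential tail.
2. Bound the error of each estimator pathwise in terms of these variables.
3. Pass the variables through a channel, using either its capacity or its codes.
4. Apply the channel bound at the visited states.

Throughout this section and Appendix B.2, **we divide rewards and fields by $H$**. Thus $|R_k|\le\eta:=1-\gamma$, and $\theta^*$ and all estimates take values in $[-1,1]$. Fix $\epsilon\in(0,1/2]$ and set
$$\tau=t_{\rm mix}+1,\qquad \bar n=\frac n{64\tau g},\qquad\delta'=\frac\delta{4n},\qquad \mathcal L'=\log\frac{16n^3}{\delta'}\le6\mathcal L,$$
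$$\chi(w)=\min\{w/\epsilon,\sqrt w,1\}.$$
The function $\chi$ is concave and nondecreasing, with $\chi(0)=0$. It is therefore subadditive, and $\chi(rw)\le r\chi(w)$ for $r\ge1$. The transitions $(O_k)$ form a Markov chain whose kernel $\mathsf P$ satisfies $\sup_o\|\mathsf P^{j\tau}(o,\cdot)-\mu\|_1\le2^{-j}$ for $j\ge1$.

### 5.1 The Discrepancy Field

Let $\zeta_k(\ell)=R_{k+1}+\gamma V^*(X_{k+1})-\theta^*(\ell)\in[-2,2]$. For fixed $\ell$, consider the following *test functions* of $O_k$:
$$c/2-\kappa_k,\qquad \kappa_k-2c,\qquad \kappa_k(s\zeta_k-s^2\zeta_k^2)\quad(|s|\le1/2).\tag{5.1}$$
Each is at most $1$. For an interval $J\subseteq\{0,\dots,n-1\}$, let $\Psi_J(\ell)\ge0$ be the supremum of $\sum_{k\in I}f(O_k)$ over test functions $f$ and subintervals $I\subseteq J$, including the empty one. Put
$$\Xi_J=\Psi_J/(64\tau),\qquad G_J=\chi(g\Psi_J/n)=\chi(\Xi_J/\bar n).$$
We omit $J$ when it is the whole time range.

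**Lemma 1.** $\mathbb Ee^{\Xi_J(\ell)}\le16n^3$ for every $\ell$ and $J$, whatever the law of the first transition in $J$.

*Proof.* Every test function satisfies $|f|\le4$ and $\mu(f^2)\le-4\mu(f)$. Indeed, the first two have means $-c/2$ and $-c$, and second moments at most $c$. The fixed-point equation says that $\mu(\kappa\zeta)=0$. So the third has mean $-s^2\mu(\kappa\zeta^2)$, and its second moment is at most $4s^2\mu(\kappa\zeta^2)$.

Lemma 5 in Appendix B.1, applied to $f/4$, gives $\mathbb E\exp(\sum_If(O_k)/(64\tau))\le2$. Rounding $s$ to a multiple of $1/(2n)$ changes each sum by at most $3/2$. At most $5n^3$ pairs $(f,I)$ with $I$ nonempty then remain. Summing over them and adding $1$ for the empty interval proves the claim. ∎

### 5.2 A Pathwise Error Bound

**Proposition 5.1.** Let $\Lambda=\max_{k<n}V_G(X_{k+1})$. For each of the three estimators and every $\ell$,
$$|\theta_n(\ell)-\theta^*(\ell)|\le\epsilon+200\,(H\Lambda+G(\ell))+12n_0/n.$$

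Fix a sign $\sigma\in\{-1,1\}$. For a field $\theta$ with values in $[-1,1]$, define
$$y_\theta=\sigma(\theta-\theta^*)+\epsilon(\theta^*)^2\le3,\qquad \xi_k=(\sigma-2\epsilon\theta^*)\zeta_k-\epsilon\zeta_k^2.$$
It suffices to bound $y_{\theta_n}$ from above. The quadratic term in $y_\theta$ gives the noise $\xi_k$ a negative drift.

**Lemma 2 (One Bellman target).** For all $k$ and $\ell$,
$$\sigma\big(R_{k+1}+\gamma V_\theta(X_{k+1})-\theta^*(\ell)\big)+\epsilon\theta^*(\ell)^2\le\xi_k(\ell)+\eta\epsilon+\gamma V_{y_\theta}(X_{k+1}).$$

*Proof.* The map $v\mapsto v-\sigma\epsilon v^2$ is continuous and nondecreasing on $[-1,1]$, so it commutes with suprema. Also $(\Phi\theta^*)^2\le\Phi[(\theta^*)^2]$. Hence
$$\sigma(V_\theta-V^*)+\epsilon(V^*)^2\le\sup_a\big[\sigma(\Phi\theta-q^*)+\epsilon(q^*)^2\big]\le V_{y_\theta}.$$
The left side of the lemma is therefore at most
$$\sigma\zeta_k+\gamma V_{y_\theta}(X_{k+1})-\epsilon\big[\gamma V^*(X_{k+1})^2-\theta^*(\ell)^2\big].$$
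Since $\theta^*(\ell)+\zeta_k=\eta(R_{k+1}/\eta)+\gamma V^*(X_{k+1})$, convexity gives $(\theta^*(\ell)+\zeta_k)^2\le\eta+\gamma V^*(X_{k+1})^2$. Substituting this proves the claim. ∎

We also need a summation rule. If $u_i\in[0,1]$ is nondecreasing and $v_i\in[0,\bar v]$ is nonincreasing on an interval of times, then for any real $f_i$,
$$\sum_iu_iv_if_i\le\bar v\max_I\sum_{i\in I}f_i,\tag{5.2}$$
where $I$ ranges over possibly empty subintervals. To see this, write $u_iv_i=\int_0^1\int_0^{\bar v}1\{u_i>r,\,v_i>r'\}\,dr'dr$. Each indicator selects an interval.

**Lemma 3 (Weighted noise).** For such $u_i$ and $v_i$, suppose that $\sum_iu_iv_i\kappa_i\le1$. Then $\sum_iu_iv_i\kappa_i\xi_i\le8\chi(\bar v\Psi)$.

*Proof.* By (5.1), $|\sum_I\kappa_i\zeta_i|\le s\sum_I\kappa_i\zeta_i^2+\Psi/s$ for $0<s\le1/2$. Since $|\sigma-2\epsilon\theta^*|\le2$,
$$\sum_I\kappa_i\xi_i\le(2s-\epsilon)\sum_I\kappa_i\zeta_i^2+2\Psi/s.$$
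Put $w=\bar v\Psi$. Taking $s=\epsilon/2$ and using (5.2) gives the bound $4w/\epsilon$. The display also implies $\sum_I\kappa_i(\xi_i-8s)\le2\Psi/s$, so (5.2) gives the bound $8s+2w/s$. For $0<w\le1$, the choice $s=\sqrt w/2$ makes this $8\sqrt w$. Finally, $\xi_i\le4$ gives the bound $4$. ∎

*Proof of Proposition 5.1.*

**Batch estimator.** Write $y=y_{\theta_n}$ and $b=0\vee\max_kV_y(X_{k+1})$. Suppose first that $\Psi(\ell)\le nc_\wedge/4$. The first test function gives $\sum_k\kappa_k\ge nc_\wedge/4$. Apply Lemma 2 to (2.2), and apply Lemma 3 with $u_i=1$, $v_i=1/\sum_k\kappa_k$ and $\bar v=4g/n$. This yields
$$y(\ell)\le32G(\ell)+\eta\epsilon+\gamma b.\tag{5.3}$$
If $\Psi(\ell)>nc_\wedge/4$, then $G(\ell)\ge1/2$, and (5.3) holds because $y\le3$.

Applying $\Phi$ at the visited states gives $b\le32\Lambda+\eta\epsilon+\gamma b$. Thus $b\le\epsilon+32H\Lambda$, and (5.3) gives $y\le\epsilon+32(H\Lambda+G)$.

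**The two recursions.** Write $y_k=y_{\theta_k}$ and $b=200Hn\Lambda+12n_0$. We prove by strong induction that, at every coordinate,
$$y_k\le\epsilon+b/k+100\chi(g\Psi/k),\qquad1\le k\le n.\tag{5.4}$$
The case $k=n$ implies the proposition.

Fix $k$ and $\ell$, and put $w=g\Psi(\ell)/k$. Since $y_k\le3$, we may assume that $b<3k$ and $100\chi(w)<3$. Assumption 3 then gives
$$k>4n_0\ge64,\qquad w\le\chi(w),\qquad\Psi\le ck/100.$$
Let $j=\lceil k/2\rceil$ and $j\le i<k$. The second test function gives $\tilde c_i\le2c+\Psi/(i+1)\le2.02c$. Hence $g_i\ge6H/c$ for both recursions. Since $n_0\le i/2$,
$$\beta_i\ge\frac{4H\kappa_i}{c\,(i+1)}.\tag{5.5}$$

We have $\chi(g\Psi/i)\le(n/i)G$ at all coordinates. The induction hypothesis therefore gives
$$V_{y_i}(X_{i+1})\le\epsilon+b/i+100n\Lambda/i\le\epsilon+(1+\eta/2)\,b/i.$$
Set $e_i=y_i(\ell)-\epsilon-b/i$. Using (2.1), Lemma 2, the inequality $\gamma(1+\eta/2)\le1-\eta/2$, and then (5.5),
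$$\begin{aligned}e_{i+1}&\le(1-\beta_i)e_i+\beta_i\xi_i-\frac{\beta_i\eta b}{2i}+\frac b{i(i+1)}\\&\le(1-\beta_i)e_i+\beta_i\xi_i+\frac{2b}{c\,i(i+1)}\Big(\frac c2-\kappa_i\Big).\end{aligned}$$
Let $\Pi_i=\prod_{i<l<k}(1-\beta_l)$, which is nondecreasing in $i$. Iterating gives
$$e_k\le\Pi_{j-1}e_j+\sum_{i=j}^{k-1}\Pi_i\beta_i\xi_i+\sum_{i=j}^{k-1}\Pi_i\frac{2b}{c\,i(i+1)}\Big(\frac c2-\kappa_i\Big).$$

For the first term, (5.5), the first test function and $k-j\ge0.49k$ give
$$\sum_{i=j}^{k-1}\beta_i\ge\frac4{ck}\Big(\frac{c(k-j)}2-\Psi\Big)\ge0.94.$$
So $\Pi_{j-1}\le0.4$, and the first term is at most $40\chi(2w)\le80\chi(w)$.

For the second term, take $u_i=\Pi_i(i+1)/(i+1+n_0)$ and $v_i=g_i/(i+1)\le2g/k$. The sequence $v_i$ is nonincreasing for both recursions, because $(i+1)\tilde c_i$ is nondecreasing. Also $\sum_i\Pi_i\beta_i\le1$. Lemma 3 bounds this term by $16\chi(w)$.

By (5.2), the third term is at most $2b\Psi/(cj^2)\le24w/(cg)\le1.5\chi(w)$. The three bounds sum to at most $100\chi(w)$, which proves (5.4). ∎

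### 5.3 Passing the Discrepancy through a Channel

**Lemma 4.** Fix a channel $W$, an interval $J$ and any law of the first transition in $J$. Each bound below holds with probability at least $1-\delta'$.

(a) $\displaystyle\sup_iWG_J(i)\le\frac{\mathsf C(W)+\mathcal L'}{\bar n\epsilon}$.

(b) $\displaystyle\sup_iWG_J(i)\le\frac{\mathcal L'}{\bar n\epsilon}+\frac{e\epsilon}h\log\frac{eh}\epsilon$, provided that $h\ge1$ and $\bar n\epsilon^2\ge\Gamma_h(W,\epsilon)$.

*Proof.* (a) For every $\nu$ and $i$, the Donsker–Varadhan inequality gives
$$W\Xi_J(i)\le\mathrm{KL}(W(i,\cdot)\|\nu)+\log\int e^{\Xi_J}d\nu.$$
By Lemma 1 and Fubini's theorem,
$$\mathbb E\exp\big(\sup_iW\Xi_J(i)\big)\le16n^3e^{\mathsf C(W)}.\tag{5.6}$$
Now use Markov's inequality and $G_J\le\Xi_J/(\bar n\epsilon)$.

(b) Let $E\subseteq\mathbb L$ be a jointly measurable random set with $\mathbb P(\ell\in E)\le1/M$ for every $\ell$. We claim that
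$$\mathbb E\sup_iW(i,E)\le e\,\mathsf p_W(M).\tag{5.7}$$
Take independent copies $E_1,\dots,E_M$. Choose $i_m$, as a function of $E_m$, to nearly maximize $W(\cdot,E_m)$. The sets $D_m=E_m\setminus\bigcup_{m'\ne m}E_{m'}$ are disjoint. By independence,
$$\mathbb EW(i_m,D_m)\ge(1-1/M)^{M-1}\,\mathbb EW(i_m,E_m)\ge e^{-1}\mathbb EW(i_m,E_m).$$
Averaging over $m$ proves (5.7).

Put $\Xi'=(\Xi_J-\mathcal L')_+$. Lemma 1 gives $\mathbb P(\Xi'(\ell)>r)\le\delta'e^{-r}$ for $r\ge0$. Conditionally on any event $F$ with $\mathbb P(F)\ge\delta'$, we may therefore apply (5.7) to the set $\{\Xi'>\bar nw\}$ with $M(w)=\lfloor e^{\bar nw}\rfloor$. Integrating over $w$,
$$\mathbb E\Big[\sup_iW[\chi(\Xi'/\bar n)](i)\,\Big|\,F\Big]\le e\int_0^1\mathsf p_W(M(w))\chi'(w)\,dw=:\lambda.$$
The event that this supremum exceeds $\lambda$ must have probability below $\delta'$, since otherwise it could serve as $F$. By subadditivity, $G_J\le\mathcal L'/(\bar n\epsilon)+\chi(\Xi'/\bar n)$. It remains to bound $\lambda$.

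Let $u=h\,\mathsf p_W(M(w))\le h$. Since $\log(2M(w))\ge\bar nw$, the hypothesis implies that either $u<\epsilon$ or $\min(u,u^2)\le\epsilon^2/w$. Thus $u\le\epsilon^2/w$ for $w\le\epsilon^2$, and $u\le\epsilon/\sqrt w$ for $\epsilon^2\le w\le1$. Consequently,
$$\frac{h\lambda}e\le\int_0^{\epsilon^2}\min\Big(h,\frac{\epsilon^2}w\Big)\frac{dw}\epsilon+\int_{\epsilon^2}^1\frac{\epsilon}{2w}\,dw=\epsilon\log\frac{eh}\epsilon.\qquad∎$$

### 5.4 Visited States and Conclusion

Let $\lambda_A$ be a bound from Lemma 4 that is valid for $W=\Phi_x$ at every fixed $x$. The visited states depend on $G$, so we need one more step. We claim that, with probability at least $1-3n\delta'$,
$$\Lambda\le2\lambda_A+\mathcal L'/(\bar n\epsilon).\tag{5.8}$$

Fix $k<n$ and let $m=\tau\lceil\log_2(1/\delta')\rceil$. Consider the possibly empty intervals $J_-=[0,k-m]$ and $J_+=[k+1,n-1]$. Test functions are at most $1$, so $\Psi\le\Psi_{J_-}+m+\Psi_{J_+}$. Hence
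$$G\le G_{J_-}+G_{J_+}+\mathcal L'/(\bar n\epsilon).$$
Conditionally on $O_0,\dots,O_k$, the state $X_{k+1}$ is fixed. Lemma 4 then gives $\mathbb P(V_{G_{J_+}}(X_{k+1})>\lambda_A)\le\delta'$.

Conditionally on $O_0,\dots,O_{k-m}$, the field $G_{J_-}$ is fixed and the law of $O_k$ is within $\delta'$ of $\mu$. At a cost of $\delta'$, we may replace $X_{k+1}$ by an independent stationary state. So $\mathbb P(V_{G_{J_-}}(X_{k+1})>\lambda_A)\le2\delta'$. A union bound over $k$ proves (5.8).

Let $\lambda_S$ be a bound from Lemma 4 for $W=\Phi_S$. Apply $\Phi$ to Proposition 5.1. With probability at least $1-\delta$,
$$\sup_S|q_n-q^*|\le\epsilon+200\Big(2H\lambda_A+\frac{H\mathcal L'}{\bar n\epsilon}+\lambda_S\Big)+\frac{12n_0}n.\tag{5.9}$$

For Theorem 1, use Lemma 4(a) and put $\mathcal K=H(\mathsf C_A+\mathcal L)+\mathsf C_S$. The parenthesis in (5.9) is at most $24\mathcal K/(\bar n\epsilon)$. Take $\epsilon=\sqrt{\mathcal K/\bar n}$ if this is at most $1/2$, and otherwise use $|q_n-q^*|\le2$.

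For Theorem 2, condition (4.2) and $\tau\le2t_{\rm mix}$ allow us to use Lemma 4(b), with $h=H$ for $\lambda_A$ and $h=1$ for $\lambda_S$. They also give $H\mathcal L'/(\bar n\epsilon)\le6\epsilon$. The parenthesis in (5.9) is then at most $C\epsilon\log(H/\epsilon)$.

Multiplying by $H$ restores the original units and proves both theorems. ∎

## 6 A Converse for Every Channel

We now show that each code of the reconstruction kernel produces a hard learning problem. Fix $\gamma\in[1/2,1)$, $c_\wedge\in(0,1/5]$ and an integer $T\ge3$. Estimators may know the architecture and the behavior policy.

**Theorem 3 (Coding converse).** Let $W$ be any Markov kernel from a countable set to a standard Borel space. Let $h\in\{1,H\}$ and $\epsilon\in(0,1/2]$, and suppose that
$$1\le n\le\frac{T\,\Gamma_h(W,\epsilon)}{100\,c_\wedge\epsilon^2}.$$
There exist an architecture, a behavior policy, a set $S$ and finitely many MDPs that satisfy Assumptions 1 and 2 with $t_{\rm mix}\le T$ and have the following properties.

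1. If $h=H$, each action channel is $W$ or constant, and $\Phi_S$ is constant. If $h=1$, all action channels are constant and $\Phi_S=W$.
2. For every estimator $\hat q$ based on $n$ transitions, one of the MDPs satisfies
$$\mathbb P\Big(\sup_S|\hat q-q^*|\ge\epsilon H/64\Big)\ge3/8.$$

The proof is in Appendix A. If $W$ has finite alphabets, the instances are finite and also satisfy the regularity conditions of Wang (2026a).

For Markov channels $W_1$ and $W_2$, let $\mathfrak M(W_1,W_2)$ consist of all instances with parameters $\gamma$, $c_\wedge$ and $t_{\rm mix}\le T$ in which each action channel is $W_1$ or constant and $\Phi_S$ is $W_2$ or constant. Define
$$n(\epsilon)=\frac T{c_\wedge\epsilon^2}\big[\Gamma_H(W_1,\epsilon)+\Gamma_1(W_2,\epsilon)\big].$$

**Corollary 3.1 (Minimax characterization).**

(i) If $n\le n(\epsilon)/200$, every estimator has error at least $\epsilon H/64$ with probability at least $3/8$ on some instance in $\mathfrak M(W_1,W_2)$. If $n\ge128\,[n(\epsilon)+TH\mathcal L/(c_\wedge\epsilon^2)]$, the batch estimator has error at most $CH\epsilon\log(H/\epsilon)$ with probability at least $1-\delta$ on every such instance.

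(ii) A uniformly consistent estimator on $\mathfrak M(W_1,W_2)$ exists if and only if $\mathsf p_{W_1}(M)\to0$ and $\mathsf p_{W_2}(M)\to0$. In that case all three estimators are uniformly consistent.

(iii) Let $C_1,C_2\ge0$. On some instance with $t_{\rm mix}\le T$, $\mathsf C_A\le C_1$ and $\mathsf C_S\le C_2$, any given estimator has error at least
$$\frac HC\min\Bigg\{1,\sqrt{\frac{T\,[H(C_1+1)+C_2]}{c_\wedge n}}\Bigg\}$$
with probability at least $3/8$.

*Proof.* A constant channel has success probability at most $1/M$, while every Markov channel has success probability at least $1/M$. Since $\Gamma_h$ is monotone in $\mathsf p_W$, part (i) follows from Theorems 2 and 3. Part (ii) follows from the same theorems, because $\Gamma_h(W,\epsilon)$ is finite for all $\epsilon$ exactly when $\mathsf p_W(M)\to0$. For (iii), apply Theorem 3 to the noiseless channel on $\lfloor e^{C_j}\rfloor$ symbols, which has $\Gamma_h\ge h\max(C_j,\log2)$. ∎

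At constant confidence, Theorem 1 for the batch estimator is thus optimal up to a constant factor whenever $\mathsf C_A\ge\log n$. By (3.2), noisy product channels of large dimension are as hard as noiseless channels of the same capacity.

*Remark 2.* The converse is a worst case over the compression kernel. A particular smooth $\kappa$ can make the problem easier, as Corollary 1.1(ii) shows. The converse concerns the estimation of $q^*$, and its instances need not have small approximation error.

## 7 Applications and Architectures

### 7.1 Pretrained Wide Networks

In Section 8.2 of Wang (2026a), $\lambda$ is uniform on the pre-output neurons, $\phi(z,\ell)\in[0,1]$ is a rescaled activation, and $\Phi(z,d\ell)=\phi(z,\ell)\lambda(d\ell)$. Every row has density at most $2$ with respect to $(\lambda+\delta_\partial)/2$. Both capacities are therefore at most $\log2$.

Take $S$ dense and $g=n_0=16H/c_\wedge$. For either recursion, Theorem 1 and the trivial bound $2H$ give
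$$\|q_n-q^*\|\le CH^2\sqrt{\frac{t_{\rm mix}\log(2n/\delta)}{c_\wedge n}}$$
with probability at least $1-\delta$. This holds at every width, even if no two neurons respond alike. If the rows are instead normalized to have mass one and $\int\phi(z,\cdot)\,d\lambda\ge a_\wedge$ for all $z$, the capacities are at most $\log(1/a_\wedge)$.

### 7.2 Q-Measure-Learning and Continuous Actions

The population operator of Q-measure-learning (Wang, 2026b) has $\mathbb L=\mathbb Z$ and $\Phi=I$. With finitely many actions, Theorem 1 at a single point and Corollary 1.1(i) apply to our three estimators for any measurable smoothing kernel. The state dimension enters only through $c_\wedge$, $t_{\rm mix}$ and the approximation error.

With infinitely many actions, the action channel has $\mathsf p(M)=1$ for all $M$. By Corollary 3.1(ii), some further assumption is then unavoidable. One option is to add noise to the action, as in target policy smoothing (Fujimoto, van Hoof and Meger, 2018). Let $\mathbb A$ be the ball of radius $R$ about the origin in $\mathbb R^d$. Let $\Phi$ keep $x$, add $N(0,\sigma^2I)$ noise to $a$, and project back onto $\mathbb A$. Comparing with $N(0,(\sigma^2+R^2/d)I)$ and using the data-processing inequality gives
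$$\mathsf C_A\le\frac d2\log\Big(1+\frac{R^2}{d\sigma^2}\Big)\le\frac{R^2}{2\sigma^2}.$$
The cost of maximizing over a continuum of actions is thus at most the capacity of a Gaussian channel.

Slower rates also occur. For $0<\beta<1/2$ and integers $i\ge3$, let $W$ output $i$ with probability $(\log i)^{-\beta}$ and output $0$ otherwise. Then $\mathsf p_W(M)\asymp(\log2M)^{-\beta}$. With the other parameters fixed, $n(\epsilon)\asymp\epsilon^{-1/\beta}$ on $\mathfrak M(W,W)$, so the minimax error is $n^{-\beta}$ up to a logarithm.

# Appendices

## A Proof of Theorem 3

Let $\mathbb I$ and $\mathbb L_0$ be the input and output spaces of $W$. We use the original units, with rewards in $[-1,1]$.

### A.1 A Code with Small Leakage

By hypothesis, there is an $M_0$ such that $p_0=\mathsf p_W(M_0)$ satisfies $hp_0\ge\epsilon$ and
$$\Gamma_0:=\min(hp_0,h^2p_0^2)\log(2M_0)\ge50\,nc_\wedge\epsilon^2/T.$$
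We construct $p\in(0,1]$, inputs $i_1,\dots,i_M$ and disjoint sets $D_1,\dots,D_M$ with union $D$ such that
$$W(i_m,D_m)\ge p\ge W(i_m,D\setminus D_m),\qquad hp\ge\frac\epsilon4,\qquad\min(hp,h^2p^2)\log(2M)\ge\frac{\Gamma_0}{32}.\tag{A.1}$$

If $p_0\log(2M_0)<16$, then $\Gamma_0\le16h$. In this case take $M=p=1$ and $D_1=\mathbb L_0$.

Otherwise put $p=p_0/4$, and take a code with $M_0$ messages and average success probability at least $2p$. At least $pM_0$ of its messages have success probability at least $p$. Retain each of these independently with probability $p/2$. For a retained message, the expected mass that its input puts on the other retained decoding sets is at most $p/2$. This mass is thus at most $p$ with probability at least $1/2$. Discard the messages for which it exceeds $p$. Some realization leaves $M\ge p^2M_0/4$ messages. Then
$$\log(2M_0)-\log(2M)\le2\log(2/p)\le8/p_0\le\tfrac12\log(2M_0),$$
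and (A.1) follows.

### A.2 The Instances

Set
$$r=\min\{1,1/(hp)\},\qquad\Delta=\frac\epsilon{4\min(1,hp)}\le1.$$

**States and actions.** A state is a pair $(u,v)$. The *type* $u$ is one of $-1,0,1,\mathrm{idle}$, or a sign vector $\sigma=(\sigma_0,\dots,\sigma_M)$. The coordinate $v$ lies in the disjoint union $\{-1,0,1\}\sqcup\mathbb I$. The action set is $\mathbb I$, and the behavior policy draws actions from a fixed law with full support.

**Type distributions.** For $0\le m\le M$, the law $\nu_m$ gives mass $c_\wedge$ to each of $-1,0,1$. It gives total mass $2rc_\wedge$ to the sign vectors and the rest to $\mathrm{idle}$. Under $\nu_0$, the sign vectors are uniform. For $m\ge1$, put
$$\nu_m(\sigma)=(1+\Delta\sigma_0\sigma_m)\,\nu_0(\sigma).$$

**Dynamics.** Define $\mathsf v(u)=u$ for $u\in\{-1,0,1\}$, $\mathsf v(\mathrm{idle})=0$ and $\mathsf v(\sigma)=\sigma_0$. In MDP $m$, every action at $(u,v)$ earns $\mathsf v(u)$ and leads to $(u',\mathsf v(u))$. With probability $3/T$, the type $u'$ is freshly drawn from $\nu_m$. Otherwise $u'=u$. The initial state is $(0,0)$.

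Two copies driven by the same randomness agree at time $T$ unless none of the first $T-1$ steps draws a fresh type. This has probability $(1-3/T)^{T-1}\le e^{-2}<1/4$. Hence $t_{\rm mix}\le T$. The stationary type has law $\nu_m$.

**Compression.** Let $\mathbb L=\mathbb L_0\sqcup\{-1,0,1\}$, and define
$$\kappa(\ell,z)=\begin{cases}1\{u=\ell\},&\ell\in\{-1,0,1\},\\1\{u=0\},&\ell\in\mathbb L_0\setminus D,\\1\{u=0\}+1\{u\text{ is a sign vector with }\sigma_j=1\},&\ell\in D_j.\end{cases}$$
In every MDP, $c(\ell)$ equals $c_\wedge$ or $(1+r)c_\wedge$.

**Reconstruction.** Put $\Phi(((u,\pm1),a),\cdot)=\delta_{\pm1}$. The other rows are as follows.

| | $v=0$ | $v=i\in\mathbb I$ |
|---|---|---|
| $h=H$ | $W(a,\cdot)$ | $\delta_0$ |
| $h=1$ | $\delta_0$ | $W(i,\cdot)$ |

With $S=\{((\mathrm{idle},i),i):i\in\mathbb I\}$, property 1 holds.

### A.3 Separation of the Targets

The function $V^*$ depends only on $v$. The fixed-point equation gives $\theta^*(\pm1)=\pm1+\gamma\theta^*(\pm1)$, so $\theta^*(\pm1)=\pm H$. Let $V_0$ be the value at $v=0$, and put $r'=r/(1+r)\ge r/2$.

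The Bellman target equals $\gamma V_0$ at type $0$ and $\sigma_0H$ at type $\sigma$. Under $\nu_m$, the mean of $\sigma_0$ given $\sigma_j=1$ is $\Delta1\{j=m\}$. Therefore
$$\theta^*=(1-r')\gamma V_0+r'\Delta H\,1\{j=m\}\quad\text{on }D_j,\qquad\theta^*=\gamma V_0\quad\text{on }\{0\}\cup(\mathbb L_0\setminus D).$$
In MDP $0$ this forces $V_0=0$, and so $q^*=0$ on $S$. Now let $m\ge1$ and $w=W(i_m,D_m)\ge p$.

If $h=1$, then $V_0=0$ and $r=1$. The value of $q^*$ at the point of $S$ indexed by $i_m$ is $\Delta Hw/2\ge\epsilon H/8$.

If $h=H$, considering the action $i_m$ gives
$$V_0\ge\gamma V_0\,(1-r'W(i_m,D))+r'\Delta Hw.$$
By (A.1), $W(i_m,D)\le2w$. Also $r'w\ge rp/2$ and $rp=\min(p,1/H)$. Hence
$$V_0\ge\frac{\Delta H\,r'w}{1/H+2r'w}\ge\frac{\Delta H\,rp/2}{1/H+rp}\ge\frac{\Delta H}4\min(1,Hp)=\frac{\epsilon H}{16}.$$
So $q^*=\gamma V_0\ge\epsilon H/32$ on $S$.

In both cases, $\sup_S|q^*|\ge\epsilon H/32$ in every MDP $m\ge1$.

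### A.4 Indistinguishability

We use the standard $\chi^2$ bound for a mixture of alternatives. Reveal to the estimator which steps draw a fresh type and what they draw. These $n$ observations are i.i.d., and together with the independent actions they determine the data. Let $L_m$ be their likelihood ratio between MDP $m$ and MDP $0$. The functions $\sigma_0\sigma_m$ are centered and orthogonal, so
$$\mathbb E_0[L_mL_{m'}]=\big(1+6rc_\wedge\Delta^2T^{-1}1\{m=m'\}\big)^n.$$
We have $r\Delta^2=\epsilon^2/[16\min(hp,h^2p^2)]$. By (A.1) and the choice of $\Gamma_0$,
$$6nrc_\wedge\Delta^2/T\le\tfrac14\log(2M).$$
The $\chi^2$-divergence of the uniform mixture of MDPs $1,\dots,M$ from MDP $0$ is thus at most $((2M)^{1/4}-1)/M\le1/4$. Their total variation distance is at most $1/4$, so the two error probabilities of any test sum to at least $3/4$.

Consider the test that rejects MDP $0$ when $\sup_S|\hat q|\ge\epsilon H/64$. By Section A.3, whenever this test errs we have $\sup_S|\hat q-q^*|\ge\epsilon H/64$. This happens with probability at least $3/8$ in one of the MDPs. ∎

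## B Auxiliary Results

### B.1 An Exponential Bound for Markov Chains

The next lemma is a variant of the Bernstein inequalities of Lezaud (1998) and Paulin (2015). We give a direct proof that is valid for every initial law.

**Lemma 5.** Let $(O_k)$ have kernel $\mathsf P$ and invariant law $\mu$, with $\sup_o\|\mathsf P^\tau(o,\cdot)-\mu\|_1\le1/2$. If $|f|\le1$ and $\mu(f^2)\le-\mu(f)$, then for every $j$,
$$\mathbb E\exp\Big(\frac1{16\tau}\sum_{k<j}f(O_k)\Big)\le2.$$

*Proof.* Let $\mathsf R=\sum_{j\ge0}(\mathsf P^j-\mu)$, so that $(I-\mathsf P)\mathsf R=I-\mu$. For $j<\tau$, the operator $\mathsf P^j-\mu$ has sup-norm at most $2$ and $L^2(\mu)$-norm at most $1$. For $j\ge\tau$, its sup-norm is at most $2^{-\lfloor j/\tau\rfloor}$. By Cauchy–Schwarz,
$$|(\mathsf P^j-\mu)v|^2\le2^{-\lfloor j/\tau\rfloor}\big(\mathsf P^j(v^2)+\mu(v^2)\big),$$
so its $L^2(\mu)$-norm is at most $2^{(1-\lfloor j/\tau\rfloor)/2}$. Thus $\mathsf R$ has sup-norm at most $3\tau$ and $L^2(\mu)$-norm at most $5\tau$.

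Put $s=1/(16\tau)$ and $\psi=e^{sf}-1$. Then $|\psi|\le1.1s|f|$ and $\psi\le sf+s^2f^2$. The map $u\mapsto\mathsf R[\psi(1+\mathsf Pu)]$ is a $1/4$-contraction in sup norm. Its fixed point satisfies $\|u\|\le1/3$ and $\|u\|_{L^2}\le\frac{20}3\tau\|\psi\|_{L^2}$.

For $\varphi=1+u$, the fixed-point equation gives $e^{sf}\mathsf P\varphi=\varphi+\mu(\psi\mathsf P\varphi)$. Moreover,
$$\mu(\psi\mathsf P\varphi)\le\mu(\psi)+\tfrac{20}3\tau\mu(\psi^2)\le s\mu(f)+10\tau s^2\mu(f^2)\le0.$$
Hence $\varphi(O_j)\exp(s\sum_{k<j}f(O_k))$ is a supermartingale. The claim follows from $2/3\le\varphi\le4/3$. ∎

### B.2 Proof of Corollary 1.1

We use the normalization and notation of Section 5. In each part, we intersect one event of probability at least $1-\delta'$ with the event (5.8), taking $\lambda_A$ from Lemma 4(a).

(i) Hold the training data fixed, and let $(\tilde X_t)$ be a new trajectory from $x_0$ under the greedy policy $\pi$. Telescoping the Bellman equation shows that the loss of $\pi$ equals
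$$\sum_t\gamma^t\,\mathbb E^\pi\big[\max_aQ^*(\tilde X_t,a)-Q^*(\tilde X_t,\pi(\tilde X_t))\big].$$
Each bracket is at most $2\|Q^*-q^*\|+2\max_a|q_n-q^*|(\tilde X_t,a)$. By Proposition 5.1, the loss is at most
$$2H\Big[\|Q^*-q^*\|+\epsilon+200H\Lambda+\frac{12n_0}n+\frac{200}{\bar n\epsilon}\sum_t\eta\gamma^t\,\mathbb E^\pi V_\Xi(\tilde X_t)\Big].$$
The law of $\tilde X_t$ under $\pi$ is at most $|\mathbb A|^t$ times its law under the uniform policy. Two applications of Jensen's inequality give
$$\sum_t\eta\gamma^t\,\mathbb E^\pi V_\Xi(\tilde X_t)\le H\log|\mathbb A|+\log\sum_t\eta\gamma^t\,\mathbb E^{\rm unif}e^{V_\Xi(\tilde X_t)}.$$
The uniform policy does not depend on the data. By (5.6) and Markov's inequality, the last logarithm is at most $\log|\mathbb A|+\mathcal L'$ with probability at least $1-\delta'$. Now use (5.8) with $\mathsf C_A\le\log|\mathbb A|$, and choose $\epsilon$ as in Section 5.4 with $\mathcal K=H\log(2n|\mathbb A|/\delta)$.

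(ii) The field $\theta^*$ is a ratio of two $L_\kappa$-Lipschitz functions. It is bounded by $1$, and its denominator is at least $c_\wedge$. It is therefore $2L_\kappa/c_\wedge$-Lipschitz, as in Wang (2026a, Proposition 3.1). Each test function in (5.1) is then $5L_\kappa/c_\wedge$-Lipschitz in $\ell$, so $\|\Psi\|$ exceeds its maximum on the net by at most $5$.

Lemma 1 and a union bound give $\|\Xi\|\le1+\mathsf N+\mathcal L'$ with probability at least $1-\delta'$. On this event, both $\|G\|$ and $\Lambda$ are at most $(1+\mathsf N+\mathcal L')/(\bar n\epsilon)$. Insert this in Proposition 5.1, using (5.8) for $\Lambda$ if that bound is smaller, and choose $\epsilon$ as in Section 5.4. ∎
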